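# Keeping Clusters Apart in Group Consensus of Linear Multi-agent Systems under Nonnegative Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol that produces agreement inside each cluster may also make different clusters agree. This paper determines when the graph makes this unavoidable. It considers $L$ identical linear agents in $N$ clusters, on a digraph with cluster spanning trees and positive weights satisfying the inter-cluster common influence condition. A necessary and sufficient graph condition is derived for two clusters to stay apart under some identical linear diffusive protocol that brings the agent and controller states to group consensus. For exponentially unstable agents under the Riccati gain, a second condition is necessary and sufficient for suitable weights to keep the two clusters apart with an arbitrarily large gain margin. When it fails, the margin is at most $N(L-N)$ for all weights, and this quadratic order is attained. The first condition can be checked in polynomial time, while deciding the second is NP-complete. The margin bound follows from a spanning forest inequality whose constant is independent of the network.

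**Index Terms:** Group consensus; cluster separation; spanning forests; gain margin

## I. Introduction

Cluster consensus consists of agreement within clusters, called group consensus, and separation between clusters. Liu and Wong [1] settled the first part for linear multi-agent systems (MASs) under nonnegative digraphs with common inter-cluster influence. The required topology is that the digraph and its quotient can be spanned by the same minimum number of trees. They also described the coarsest pattern of cluster states, which appears under strong coupling, and observed that weaker coupling may leave more clusters distinct. This suggests the opposite question: *which clusters can be kept apart at all, and over how wide a range of coupling strengths?*

Separation is commonly obtained by giving the clusters different dynamics [2] or different inputs [3]. For identical agents, the closest works [4]–[7] study stability of cluster patterns, or the order in which they form, through the spectrum of a given Laplacian. Graph descriptions of the final pattern are available for single integrators [8], including the agreements that hold for all weights [9]. These descriptions concern the Laplacian kernel, whereas general linear agents can also be separated by nonzero modes. To the best of our knowledge, no necessary and sufficient graph condition has been given in that setting.

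This paper presents the following results. a) Theorem 1 identifies the pairs of clusters that group consensus forces to merge under every identical linear diffusive protocol. For generic weights, one protocol separates all remaining pairs. b) Theorem 2 bounds the forest weights of the quotient graph by means of the *maximum* number of trees in a spanning forest that splits no cluster. c) For exponentially unstable agents under the controller of [1], Theorem 3 identifies the pairs that can be separated with an arbitrarily large gain margin, and bounds the margin of every other pair. Proposition 1 shows that telling these two cases apart is NP-complete.

*Notation:* $\mathbf 1$ is the all-ones vector, $\sigma(\cdot)$ the spectrum, and $\otimes$ the Kronecker product. *Generic* means outside the zero set of a nonzero polynomial.

## II. Problem Statement

Consider agents
$$\dot x_l=Ax_l+Bu_l,\qquad l=1,\dots,L,$$
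where $(A,B)$ is stabilizable and $A$ is not Hurwitz. They are divided into clusters $\mathcal C_1,\dots,\mathcal C_N$, with $L>N\ge2$. They communicate over a fixed digraph $\mathcal G$, in which the edge $k\to l$ has weight $w_{lk}$. The Laplacian is given by $(\mathcal Ly)_l=\sum_kw_{lk}(y_l-y_k)$.

### A. The Cluster Separation Problem

Let $z_l=(x_l,\xi_l)$, where $\xi_l$ is a possibly empty controller state. In a *linear protocol*, $u_l$ and $\dot\xi_l$ are time-invariant linear functions of $z_l$ and $\sum_kw_{lk}(z_k-z_l)$, and these functions are the same for all agents. The closed loop has the form
$$\dot z=(I\otimes\mathbf A-\mathcal L\otimes\mathbf H)z.\tag{1}$$

**Definition 1.** System (1) achieves *group consensus* if $z_l-z_k\to0$ for all initial states whenever $l,k$ share a cluster. In that case, clusters $i\ne j$ *merge* if $x_l-x_k\to0$ for $l\in\mathcal C_i$, $k\in\mathcal C_j$ and all initial states. Otherwise they are *separated*.

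For a separated pair, the initial states giving $x_l-x_k\to0$ form a proper subspace. Thus almost every initial state exhibits all separations at once.

### B. Useful Graph Theory

The quotient graph $\mathbb G$ has nodes $1,\dots,N$, with an edge $j\to i$, $j\neq i$, when $\mathcal G$ has an edge from $\mathcal C_j$ to $\mathcal C_i$. A *component* is a strongly connected component of $\mathbb G$. A *source* is a component with no incoming edge. Every node is considered to reach itself. For a set $S$ of clusters, $[S]$ denotes the corresponding induced subgraph or principal submatrix.

**Definition 2.**

1. A nonempty set $S$ of clusters is *cohesive* if $\mathcal G[S]$ has a directed spanning tree.
2. A component is *active* if it is cohesive and is not a source consisting of one cluster.
3. A component is *strongly active* if it is a cohesive non-source, or a source containing two disjoint cohesive sets.
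4. Clusters $i\ne j$ are *independent* if $\mathbb G$ has two node-disjoint paths that start in different sources and end at $i$ and $j$. Otherwise they are *tied*.

Let $U$ and $U^*$ be the sets of clusters reachable from active and from strongly active components, respectively.

### C. Assumptions

Let $\mathcal W$ be the linear space of real edge weights for which every cluster block of $\mathcal L$ has constant row sums. This is the common influence condition. Weights in $\mathcal W$ are *admissible* if they are positive on every edge. The following are assumed throughout.

**Assumption 1.** Admissible weights exist.

**Assumption 2.** $\mathcal G$ contains cluster spanning trees: for each cluster, some agent reaches all of its members.

Let $\Pi$ be the $L\times N$ cluster indicator matrix. For $w\in\mathcal W$, the quotient Laplacian is defined by $\mathcal L\Pi=\Pi\mathcal L_{\mathbb G}$. Let $\hat{\mathcal L}$ be the map induced by $\mathcal L$ on intra-cluster differences. The characteristic polynomial of $\mathcal L$ is the product of those of $\mathcal L_{\mathbb G}$ and $\hat{\mathcal L}$. Group consensus holds exactly when $\mathbf A-\lambda\mathbf H$ is Hurwitz for all $\lambda\in\sigma(\hat{\mathcal L})$. Put
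$$\gamma=\min\{\operatorname{Re}\lambda:\lambda\in\sigma(\hat{\mathcal L})\}.$$

**Lemma 1** ([1, Lemma 2 and Proposition 1], applied to each weakly connected piece). *If $w\in\mathcal W$ is nonnegative and its positive edges contain cluster spanning trees, then $\gamma>0$.*

## III. Achieving Cluster Separation

### A. Modes of the Quotient Graph

Group consensus stabilizes every quotient mode whose eigenvalue also belongs to $\hat{\mathcal L}$. Part (e) below shows that the topology can force such coincidences. Lemmas 2, 3 and 5 are proved in the Appendix.

**Lemma 2.**

*(a) If $j$ reaches $i$ in $\mathbb G[S]$, every agent of $\mathcal C_i$ is reached from some agent of $\mathcal C_j$ in $\mathcal G[S]$.*

*(b) If $S$ is cohesive and $i$ receives an edge from $S$, then $S\cup\{i\}$ is cohesive.*

*(c) Every source is cohesive.*

*(d) Suppose $i$ reaches all nodes of $\mathbb G[S]$ and $S$ is not cohesive. Then $\mathcal G[S]$ has disjoint agent sets $Z_1,Z_2$, each meeting $\mathcal C_i$ and receiving no edge from its complement in $\mathcal G[S]$.*

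*(e) If a component $T$ is not cohesive, then $\sigma(\mathcal L_{\mathbb G}[T])\subseteq\sigma(\hat{\mathcal L})$ for all admissible weights.*

The next lemma expresses the weight-independent agreement studied in [9] in terms of disjoint paths.

**Lemma 3.** *If $i,j$ are tied, then $v_i=v_j$ for all admissible weights and all $v\in\ker\mathcal L_{\mathbb G}$. If they are independent, then for generic admissible weights some kernel vector has $v_i\ne v_j$.*

**Lemma 4.** *Suppose (1) achieves group consensus with admissible weights, and $i,j$ are tied. Suppose also that $\mathbf A-\lambda\mathbf H$ is Hurwitz for every nonzero $\lambda\in\sigma(\mathcal L_{\mathbb G}[T])$ and every component $T$ reaching $i$ or $j$. Then $i$ and $j$ merge.*

*Proof.* Let $S$ consist of the clusters that reach $i$ or $j$. Its agents form an autonomous network with Laplacian $\mathcal L[S]$. Every nonzero eigenvalue of $\mathcal L[S]$ belongs to $\hat{\mathcal L}$ or to one of the stated blocks, so its mode is stable. The zero eigenvalue of a Laplacian is semisimple. Hence each state coordinate, viewed as a vector over these agents, approaches $\ker\mathcal L[S]$. Since $\gamma>0$, this kernel consists of lifts of vectors in $\ker\mathcal L_{\mathbb G}[S]$. Apply Lemma 3 to $\mathbb G[S]$. ∎

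The following construction supplies the modes that separate clusters.

**Lemma 5.**

*(i) Suppose $U^*\neq\emptyset$. Any admissible weights can be changed, only on edges whose heads lie in clusters of $U^*$, into admissible weights with the following property. The matrix $\mathcal L_{\mathbb G}$ has an eigenvalue $\varepsilon>0$, with $\varepsilon/\gamma$ as small as desired, and a corresponding eigenvector that vanishes outside $U^*$ and has distinct nonzero entries on $U^*$.*

*(ii) Suppose $U\ne\emptyset$. For some $w\in\mathcal W$, possibly signed, $\mathcal L_{\mathbb G}$ has an eigenvalue outside $\sigma(\hat{\mathcal L})$ and a corresponding eigenvector that vanishes outside $U$ and has distinct nonzero entries on $U$.*

### B. Necessary and Sufficient Graph Topologies

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) A tied pair with both clusters outside $U$ merges for all admissible weights and every linear protocol that achieves group consensus.*

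*(b) For generic admissible weights, there is a linear protocol that achieves group consensus and separates all other pairs. It uses only relative measurements of the agent states, and its controller states converge.*

*Proof.* (a) A component reaching either cluster is noncohesive or is a one-cluster source. In the first case its modes are stable by Lemma 2(e). In the second case its only eigenvalue is zero. Lemma 4 applies.

(b) Let $\chi$ be the characteristic polynomial of $\hat{\mathcal L}$. Fix one of the remaining pairs $i,j$, and let $c^Ty=y_l-y_k$ with $l\in\mathcal C_i$, $k\in\mathcal C_j$. By Lemma 3 or Lemma 5(ii), some $w\in\mathcal W$ admits a quotient eigenpair $(\lambda,v)$ with
$$c^T\chi(\mathcal L)^L\Pi v=\chi(\lambda)^L(v_i-v_j)\ne0.$$
The entries of $c^T\chi(\mathcal L)^L$ are polynomials on $\mathcal W$, and the admissible weights form an open subset of $\mathcal W$. For generic admissible weights, this row vector is therefore nonzero for all the pairs concerned. Fix such weights.

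Use Hermite interpolation to choose a real polynomial $q$ such that $q$ vanishes to order $L$ on $\sigma(\hat{\mathcal L})$, and $q-1$ vanishes to order $L$ on $\sigma(\mathcal L)\setminus\sigma(\hat{\mathcal L})$. Both sets are nonempty, so $q$ is nonconstant. Then $q(\hat{\mathcal L})=0$, and $q(\mathcal L)$ is a projection with the same range as $\chi(\mathcal L)^L$. In particular, $c^Tq(\mathcal L)\ne0$.

As in finite-time consensus [10], we implement a polynomial of $\mathcal L$ through its linear factors. Write $q(\lambda)=a^p\prod_{r=1}^p(\lambda-\zeta_r)$. Give every agent $p$ complex controller states, each stored as two real states. Let $\xi^r\in\mathbb C^L$ collect the $r$th states, with $\xi^{p+1}=\xi^1$, and set
$$\dot\xi^r=-\xi^r+a(\mathcal L-\zeta_rI)\xi^{r+1},\qquad
u_l=\delta K\sum_kw_{lk}(x_k-x_l)+u_0\operatorname{Re}\xi^1_l .$$
Here $Bu_0\ne0$, and $\delta K$ makes $A-\delta\lambda BK$ Hurwitz on $\sigma(\hat{\mathcal L})$. Such a gain exists by [1, Theorem 1].

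The controller dynamics are $\dot\xi=(\mathcal M-I)\xi$, where $\mathcal M^p=I_p\otimes q(\mathcal L)$. The minimal polynomial of $\mathcal M$ divides $\lambda^p(\lambda^p-1)$, so $\xi$ converges. On intra-cluster differences $\mathcal M$ is nilpotent, so those differences decay. The intra-cluster differences of $x$ then obey a Hurwitz system with a decaying input. This proves group consensus.

Suppose $i,j$ merge. Since $\mathcal L\otimes I$ commutes with the closed loop, $(c^T\omega(\mathcal L)\otimes I)x\to0$ for every polynomial $\omega$ and every solution. The row vectors $c^Tq(\mathcal L)\omega(\mathcal L)$ form a nonzero invariant space. It contains a left eigenvector $\eta^T$ of $\mathcal L$, with eigenvalue $\lambda$, and $\eta^Tq(\mathcal L)=\eta^T$.

Choose a real $b$ in the range of $q(\mathcal L)$ with $\eta^Tb\neq0$. Because $q(\mathcal L)b=b$, the controller has an equilibrium with $\xi^1=b$. At this equilibrium, $y=(\eta^T\otimes I)x$ satisfies
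$$\dot y=(A-\delta\lambda BK)y+(\eta^Tb)Bu_0 .$$
Thus $y\to0$ while $\dot y$ tends to a nonzero vector, which is impossible. ∎

**Remark 1.** The condition requires only strong components, spanning tree tests and maximum flows, so it can be checked in polynomial time. It is not determined by $\mathbb G$ alone. For example, let one cluster be a single leader and the other consist of two agents that listen only to it. Group consensus forces these clusters to merge. One edge between the two followers makes separation possible without changing $\mathbb G$.

## IV. Separation under the Riccati Gain

The protocol of Theorem 1 is tuned to the whole spectrum of $\mathcal L$. We now turn to the static design of [1]:
$$u_l=\delta K\sum_kw_{lk}(x_k-x_l),\qquad K=B^TP,\qquad \delta=\frac{g}{2\gamma},\quad g\ge1,\tag{2}$$
where $P>0$ solves $PA+A^TP-PBB^TP=-Q$ for a fixed $Q>0$. The matrix $A-\mu BK$ is Hurwitz whenever $\operatorname{Re}\mu\ge1/2$ [1, proof of Theorem 1], so (2) achieves group consensus. A pair is *separated with gain margin $M$* if it is separated for every $g\in[1,M]$.

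### A. A Spanning Forest Inequality

Let $\kappa$ be the largest number of disjoint cohesive sets. Enlarge such a family by Lemma 2(b) as far as possible. It then covers all clusters, since any remainder would contain a source and hence one more cohesive set. Therefore $\kappa$ is the maximum number of trees in a spanning forest of $\mathcal G$ that keeps each cluster within one tree.

Write $\det(sI+\mathcal L_{\mathbb G})=\sum_kf_ks^k$. By the matrix-forest theorem [11], $f_k$ is the total weight of the spanning forests of $\mathbb G$ with $k$ trees.

**Theorem 2.** *Under Assumptions 1 and 2, all admissible weights satisfy*
$$f_k\le2\operatorname{tr}(\hat{\mathcal L}^{-1})\,f_{k-1},\qquad \kappa<k\le N.\tag{3}$$

The first step of the proof adapts Seneta's trace bound for an ergodicity coefficient [12]. Lifting level sets is related to the use of nodal domains for Riemannian coverings in [13]. Since $\mathcal L$ need not be self-adjoint, we use a minimum principle in place of Rayleigh quotients.

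*Proof.* Fix $s>0$. The minimum principle is as follows: if $(sI+\mathcal L)y\ge0$ on a set $\Omega$, and $y\ge0$ at all in-neighbors of $\Omega$ outside $\Omega$, then $y\ge0$ on $\Omega$. It follows by evaluating at a negative minimum, and it holds equally on $\mathbb G$.

*Step 1: splitting the trace.* Let $\Gamma=(sI+\mathcal L)^{-1}$. The minimum principle gives $0\le\Gamma_{lm}\le\Gamma_{mm}$. The diagonal block of $\Gamma$ on $\mathcal C_i$ has constant row sum $[(sI+\mathcal L_{\mathbb G})^{-1}]_{ii}$. Let $\tau_i$ be its trace minus this row sum. Then
$$\sum_i\tau_i=\operatorname{tr}(sI+\hat{\mathcal L})^{-1}.$$
For $l,l'\in\mathcal C_i$,
$$\sum_{m\in\mathcal C_i}\max\{\Gamma_{lm}-\Gamma_{l'm},0\}\le\sum_{m\in\mathcal C_i}(\Gamma_{mm}-\Gamma_{l'm})=\tau_i .$$
Hence $\tau_i\ge0$. Since the two rows have equal sums over $\mathcal C_i$, every real vector $b$ supported on $\mathcal C_i$ satisfies
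$$(\Gamma b)_l-(\Gamma b)_{l'}\le2\tau_i\|b\|_\infty.\tag{4}$$

*Step 2: level sets.* For a set $R$ of clusters, let $\Delta_R>0$ be the principal minor of $sI+\mathcal L_{\mathbb G}$ obtained by deleting $R$. Fix $R$ with $|R|=k$. For $i\in R$, let $h^i$ equal $1$ at $i$, vanish on $R\setminus\{i\}$, and satisfy $(sI+\mathcal L_{\mathbb G})h^i=0$ outside $R$. The minimum principle and the Schur complement formula give
$$h^i\ge0,\qquad\sum_{i\in R}h^i\le\mathbf 1,\qquad
\rho_i:=[(sI+\mathcal L_{\mathbb G})h^i]_i=\frac{\Delta_{R\setminus\{i\}}}{\Delta_R}.$$

For $0\le\theta<1$, put $S_i(\theta)=\{j:h^i_j>\theta\}$. Node $i$ reaches every node of $\mathbb G[S_i(\theta)]$. Otherwise the minimum principle, applied to $\theta\mathbf 1-h^i$ on the unreached nodes, would give $h^i\le\theta$ there.

We claim that
$$S_i(\theta)\text{ is cohesive whenever }0\le\theta<1-2\rho_i\tau_i.\tag{5}$$
Suppose $S=S_i(\theta)$ is not cohesive. Take $Z_1,Z_2$ from Lemma 2(d), and put $X_r=Z_r\cap\mathcal C_i$. Let $\varphi$ equal $1$ on $X_1$ and $-1$ on $X_2$, with $b=(sI+\mathcal L)\varphi$ vanishing elsewhere. Then $|\varphi|\le1$. Define
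$$\psi=\frac{2\Pi h^i-(1+\theta)\mathbf 1}{1-\theta}.$$
We have $\psi=1$ on $\mathcal C_i$, and $\psi\le-1$ on clusters outside $S$. Also $(sI+\mathcal L)(\varphi-\psi)\ge0$ on $Z_1\setminus X_1$. Every in-neighbor of $Z_1$ lies in $Z_1$ or in a cluster outside $S$. The minimum principle therefore gives $\varphi\ge\psi$ on $Z_1$ and its in-neighbors, with equality on $X_1$. Consequently, on $X_1$,
$$0\le b\le(sI+\mathcal L)\psi\le\frac{2\rho_i}{1-\theta}.$$
The same argument bounds $-b$ on $X_2$. Taking $l\in X_1$ and $l'\in X_2$ in (4) yields $2\le4\rho_i\tau_i/(1-\theta)$. This proves (5).

*Step 3: summation.* Suppose $\sum_{i\in R}2\rho_i\tau_i=1-2\epsilon$ with $\epsilon>0$. The levels $\theta_i=1-2\rho_i\tau_i-\epsilon$ lie in $[0,1)$ and satisfy $\theta_i+\theta_j\ge1$ for $i\neq j$. The sets $S_i(\theta_i)$ are then disjoint, and they are cohesive by (5). This contradicts $k>\kappa$. Hence
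$$\Delta_R\le2\sum_{i\in R}\tau_i\Delta_{R\setminus\{i\}}.$$
Summing over $R$ gives
$$\sum_{|R|=k}\Delta_R\le2\operatorname{tr}(sI+\hat{\mathcal L})^{-1}\sum_{|R'|=k-1}\Delta_{R'}.$$
Letting $s\to0$ proves (3). ∎

**Remark 2.** For $k=\kappa$, (3) fails on every topology, whatever constant replaces $2$. Partition the clusters into $\kappa$ cohesive sets and multiply the weights between them by $\varepsilon\to0$. Then $f_{\kappa-1}\to0$, while $f_\kappa$ has a positive limit and the trace stays bounded by Lemma 1.

### B. Gain Margins

**Theorem 3.** *Under Assumptions 1 and 2, suppose $A$ has an eigenvalue with positive real part and protocol (2) is used.*

*(a) A tied pair with both clusters outside $U^*$ merges for all admissible weights whenever $g\ge N(L-N)$.*

*(b) For every $M\ge1$, there are admissible weights for which all other pairs are separated with gain margin $M$.*

*Proof.* (a) We verify the hypothesis of Lemma 4. Noncohesive components are covered by Lemma 2(e). Any other component $T$ reaching the pair is a source without two disjoint cohesive subsets. If $|T|=1$, it has no nonzero eigenvalue. Otherwise apply Theorem 2 to $\mathcal G[T]$, for which $\kappa=1$. Its forest weights satisfy
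$$f_k\le\frac{2(L-N)}{\gamma}f_{k-1},\qquad2\le k\le|T|,$$
because $\hat{\mathcal L}[T]$ has at most $L-N$ eigenvalues, all with real part at least $\gamma$. Since $f_{|T|}=1$, all of $f_1,\dots,f_{|T|}$ are positive.

By the Eneström–Kakeya theorem, every zero of $\sum_{k\ge1}f_ks^{k-1}$ has modulus at least $\min_{k\ge2}f_{k-1}/f_k$. Thus every nonzero $\lambda\in\sigma(\mathcal L_{\mathbb G}[T])$ satisfies $|\lambda|\ge\gamma/[2(L-N)]$.

The Dmitriev–Dynkin bound (see [14]) states that nonzero Laplacian eigenvalues of a nonnegative digraph with at most $N$ nodes satisfy $|\arg\lambda|\le\pi/2-\pi/N$. It follows that
$$\operatorname{Re}\lambda\ge|\lambda|\sin\frac\pi N\ge\frac{\gamma}{N(L-N)}.$$
Hence $\delta\operatorname{Re}\lambda\ge1/2$, as required.

(b) Start from generic admissible weights and, if $U^*\ne\emptyset$, apply Lemma 5(i). Whenever $\mathcal L_{\mathbb G}v=\lambda v$, the closed loop has the solutions
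$$x=\Pi v\otimes y,\qquad\dot y=(A-\delta\lambda BK)y.\tag{6}$$
Thus $i,j$ are separated if $v_i\ne v_j$ and $A-\delta\lambda BK$ is not Hurwitz.

By continuity, there is $r>0$ such that $A-\mu BK$ is not Hurwitz for $|\mu|<r$. Choose $\varepsilon/\gamma<2r/M$. The eigenvector from Lemma 5(i) then separates every pair meeting $U^*$, for all $g\in[1,M]$.

The clusters outside $U^*$ form an autonomous network whose weights have not changed. Its independent pairs are separated by Lemma 3 and (6) with $\lambda=0$. ∎

**Remark 3.** Suppose $\mathbb G$ is strongly connected. By Theorem 1, generic weights allow all clusters to be separated by some linear protocol. In the setting of Theorem 3, they can be separated with arbitrarily large margins exactly when $\mathcal G$ has a spanning forest with two trees that splits no cluster. Without such a forest, every $g\ge N(L-N)$ produces global consensus.

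The following is proved in the Appendix.

**Proposition 1.** *In the setting of Theorem 3, deciding whether a given pair, or all pairs, can be separated with arbitrarily large gain margins is NP-complete. This holds even when $\mathcal G$ is strongly connected and every cluster has two agents.*

### C. Example

The quadratic order in Theorem 3(a) cannot be reduced. Let $\mathcal C_1=\{o\}$ and $\mathcal C_j=\{p_j,q_j\}$ for $2\le j\le N$. Let $\mathcal G$ consist of the cycles
$$o\to p_2\to\dots\to p_N\to o,\qquad o\to q_2\to\dots\to q_N\to o.$$
The two edges entering $o$ have weight $1/2$, and the others have weight $1$. Every cohesive set contains cluster $1$, so $U^*=\emptyset$. All pairs are tied and merge for $g\ge N(N-1)$.

The matrix $\hat{\mathcal L}$ is triangular with unit diagonal, so $\gamma=1$. The quotient is a directed cycle with unit weights. It has an eigenvector listing the $N$ distinct $N$th roots of unity, whose eigenvalue satisfies
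$$\operatorname{Re}\lambda=1-\cos(2\pi/N)\le2\pi^2/N^2.$$
Take $A=B=1$ and $Q=3$, so that $K=3$. For $N\ge6$, (6) shows that all clusters are separated throughout $1\le g\le N^2/(3\pi^2)$.

## V. Conclusions

Under common influence and cluster spanning trees, the pairs of clusters that group consensus forces to merge have been characterized for identical linear diffusive protocols. For exponentially unstable agents under the Riccati gain, the attainable separation margin of a pair is either unbounded or at most $N(L-N)$, and the topology decides which. In the bounded case, the best margin of an individual graph is not determined here. Theorem 3(b) also leaves open agents whose unstable eigenvalues all lie on the imaginary axis, although Theorem 1 covers them.

## Appendix

### A. Proof of Lemma 2

By Assumption 1, an edge $j\to i$ of $\mathbb G$ gives every agent of $\mathcal C_i$ an in-neighbor in $\mathcal C_j$. This proves (a) and (b).

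For (c), take a cluster in a source $T$ and an agent reaching all its members. That agent and the paths involved lie in $\mathcal G[T]$. By (a), it reaches all of $\mathcal G[T]$.

For (d), a digraph without a spanning tree has two strong components with no incoming edges. Take these as $Z_1,Z_2$. Both meet $\mathcal C_i$ by (a).

For (e), the sets $Z_1,Z_2$ in $\mathcal G[T]$ meet every cluster of $T$, again by (a). The principal submatrix of $\mathcal L$ on either set therefore acts as $\mathcal L_{\mathbb G}[T]$ on cluster-constant vectors. Both submatrices are diagonal blocks in a triangular form of $\mathcal L[T]$. If $\chi_T$ is the characteristic polynomial of $\mathcal L_{\mathbb G}[T]$, then $\chi_T^2$ divides that of $\mathcal L[T]$. Hence $\chi_T$ divides that of $\hat{\mathcal L}[T]$, which is a diagonal block in a triangular form of $\hat{\mathcal L}$. ∎

### B. Proof of Lemma 3

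Consider the Markov chain with generator $-\mathcal L_{\mathbb G}$, which follows edges backward. A kernel vector takes an arbitrary constant value on each source. Its entry $v_i$ is the expected value at the source reached from $i$. In particular, two clusters in the same source have equal entries. For any other pair, contract each source to one node.

If $i,j$ are tied, Menger's theorem gives a node $m$ meeting every path from the sources to $\{i,j\}$. The chains from $i$ and $j$ both visit $m$ almost surely. Thus $v_i=v_m=v_j$.

If they are independent, multiply the weight blocks along the two disjoint paths by $t$. This preserves admissibility. As $t\to\infty$, the chains follow these paths with probability tending to one. Assign value $1$ to the source of the first path and $0$ to the other sources. Then $v_i-v_j\to1$. This difference is a rational function of the weights, so it is generically nonzero. ∎

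### C. Proof of Lemma 5

Start with admissible weights $w$. Put $V=U^*$ in case (i) and $V=U$ in case (ii). No edge leaves $V$.

*Partition.* In case (i), use Lemma 2(b) to split each strongly active source into two cohesive halves. These halves and the strongly active non-sources are called *cores*. In case (ii), the cores are the active components. By Lemma 2(b), the cores extend to a partition of $V$ into cohesive parts $S_a$, each reached from its core within the part.

Assign values $\nu_a$ as follows:

- the two halves of a source receive $1$ and $-1$;
- an undivided source receives $1$;
- non-source cores receive $2,3,\dots$ in a topological order.

Let $v^0$ equal $\nu_a$ on $S_a$ and vanish outside $V$.

Write $w=w^0+w^1$, where $w^1$ carries the edges entering a part from outside that part. Both summands belong to $\mathcal W$. Denote their quotient Laplacians by $\Lambda_0,\Lambda_1$. The graph of $w^0$ is the disjoint union of the graphs $\mathcal G[S_a]$ and $\mathcal G[V^c]$. It contains cluster spanning trees, and $\Lambda_0v^0=0$.

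Let $\pi_a$ be the probability vector spanning the left kernel of $\Lambda_0[S_a]$, extended by zero. Its support is the unique strong component of $\mathbb G[S_a]$ without incoming edges. This support lies in the core, and equals the core when the core is a whole component.

*First-order equation.* We choose a diagonal matrix $D$, with entries $d_j\neq0$ on $V$, such that
$$\pi_a^TDv^0=\pi_a^T\Lambda_1v^0\quad\text{for every }a.\tag{7}$$

- A non-source core receives at least one edge. Each such edge starts outside $V$ or in a part whose core lies strictly upstream, and hence at a smaller value of $v^0$. So $\pi_a^T\Lambda_1v^0>0$.
- For a half of a source, the support of $\pi_a$ receives an edge by strong connectivity of the source. All such edges come from the other half. So $\pi_a^T\Lambda_1v^0$ is nonzero with the sign of $\nu_a$.

In these two cases, take $d_j=\pi_a^T\Lambda_1v^0/\nu_a>0$ on $S_a$. An undivided source occurs only in case (ii). There the right side of (7) is zero and $\pi_a$ has at least two positive entries, so nonzero $d_j$ of mixed signs can be chosen.

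By (7), there is $v^1$ supported on $V$ with $\Lambda_0v^1=Dv^0-\Lambda_1v^0$.

*Exact eigenvector.* Let $v^2$ be supported on $V$ with distinct entries there, and put $v=v^0+\varepsilon v^1+\varepsilon^2v^2$. For small $\varepsilon>0$, its entries on $V$ are distinct and nonzero. Moreover,
$$(\Lambda_0+\varepsilon\Lambda_1)v=\varepsilon Dv^0+O(\varepsilon^2),$$
and the left side vanishes outside $V$. For $j\in V$, define
$$t_j=\frac{\varepsilon v_j}{[(\Lambda_0+\varepsilon\Lambda_1)v]_j},$$
so that $t_j\to1/d_j$ as $\varepsilon\to0$.

In $w^0+\varepsilon w^1$, multiply the weight of every edge with head in $\mathcal C_j$ by $t_j$, including the intra-cluster edges. This stays within $\mathcal W$ and multiplies the $j$th block row of both $\mathcal L_{\mathbb G}$ and $\hat{\mathcal L}$ by $t_j$. The resulting weights satisfy $\mathcal L_{\mathbb G}v=\varepsilon v$.

As $\varepsilon\to0$, their matrix $\hat{\mathcal L}$ tends to an invertible row scaling of $\hat{\mathcal L}(w^0)$, which is nonsingular by Lemma 1. Thus $\varepsilon\notin\sigma(\hat{\mathcal L})$ for small $\varepsilon$, proving (ii). In case (i), all $d_j$ are positive. The weights are then admissible, and their limit is nonnegative with the same edges as $w^0$. By Lemma 1, $\gamma$ has a positive limit, so $\varepsilon/\gamma\to0$. ∎

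### D. Proof of Proposition 1

By Theorem 3, a certificate consists of two disjoint cohesive sets in each strongly active source. The remaining checks take polynomial time, so both problems are in NP.

Given a digraph and distinct nodes $s_1,t_1,s_2,t_2$, deciding whether it has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete [15]. We may assume that each path exists individually and that the edges $t_r\to s_r$ are absent. Add these two edges and call them *crossed*. If they lie in different strong components, the answer is yes. Otherwise let $\mathbb G$ be their common strong component, which contains every path from $s_r$ to $t_r$.

Replace each node $j$ by a cluster $\{j^+,j^-\}$. Replace an ordinary edge $j\to k$ by $j^\pm\to k^\pm$, and a crossed edge by $j^\pm\to k^\mp$. Unit weights are admissible. A cycle with exactly one crossed edge lifts to a single cycle, so its node set is cohesive. Since such a cycle exists and $\mathbb G$ is strongly connected, $\mathcal G$ is strongly connected.

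Conversely, if $S$ is cohesive, a root of $\mathcal G[S]$ reaches the other agent of its own cluster. The projected closed walk uses an odd number of crossed edges. It therefore contains a simple cycle with exactly one.

Thus two disjoint cohesive sets exist exactly when the two disjoint paths exist. Remark 3 completes the reduction. ∎

## References

[1] Z. Liu and W. S. Wong, "Group consensus of linear multi-agent systems under nonnegative directed graphs," arXiv:2102.02118.

[2] W. Lu, B. Liu, and T. Chen, "Cluster synchronization in networks of coupled nonidentical dynamical systems," *Chaos*, vol. 20, 2010.

[3] Y. Han, W. Lu, and T. Chen, "Achieving cluster consensus in continuous-time networks of multi-agents with inter-cluster non-identical inputs," arXiv:1405.4447.

[4] M. T. Schaub et al., "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 2016.

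[5] L. V. Gambuzza and M. Frasca, "A criterion for stability of cluster synchronization in networks with external equitable partitions," *Automatica*, vol. 100, 2019.

[6] L. V. Gambuzza and M. Frasca, "Distributed control of multiconsensus," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] A. Bayani et al., "The transition to synchronization of networked systems," arXiv:2303.08668.

[8] S. Monaco and L. Ricciardi Celsi, "On multi-consensus and almost equitable graph partitions," *Automatica*, vol. 103, 2019.

[9] "Topological clusters in multi-agent networks: Analysis and algorithm," arXiv:2305.09173.

[10] A. Y. Kibangou, "Graph Laplacian based matrix design for finite-time distributed average consensus," *Proc. American Control Conf.*, 2012.

[11] P. Chebotarev and R. Agaev, "Forest matrices around the Laplacian matrix," *Linear Algebra Appl.*, vol. 356, 2002.

[12] E. Seneta, "Sensitivity of finite Markov chains under perturbation," *Statist. Probab. Lett.*, vol. 17, 1993.

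[13] W. Ballmann and S. Mondal, "Spectral instability of coverings," preprint, 2023.

[14] R. Agaev and P. Chebotarev, "On the spectra of nonsymmetric Laplacian matrices," *Linear Algebra Appl.*, vol. 399, 2005.

[15] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, 1980.
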